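# An Inverse-Square Law for Evading an Imprecise Conic Sensor in the Game of Two Identical Dubins Cars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that must keep another robot in view never measures it exactly. We study the effect of measurement errors when a Dubins car with a conic sensor, of half-angle less than $\pi/2$, watches an identical car in the absence of obstacles. Ruiz left open whether the evader can escape from every initial state. We let an adversary corrupt the measurements of the evader by at most $\varepsilon$, while the pursuer knows its own pose exactly. Without errors, there is a nonempty open set of states from which the pursuer keeps the evader in view forever with positive clearance. For every $\varepsilon>0$, the evader escapes from every state with probability one. On that open set, the longest surveillance time the pursuer can guarantee is of order $\varepsilon^{-2}$ as $\varepsilon\to0$. This holds in every dimension $n\ge2$ when position and heading are measured. In the plane it also holds, in expectation and with a randomized pursuer, when only position is measured. The main tool is an explicit conserved quantity, which allows a noisily observed Dubins motion to be shadowed online by a motion with the same speed and turning bound.

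## 1 Introduction

Keeping a moving agent inside a limited field of view is a basic problem in mobile robotics. Ruiz [1] modeled it as a game between two identical Dubins cars. The pursuer carries a semi-infinite cone aligned with its heading, and the evader tries to leave that cone. The standard construction of the barrier does not enclose a region in this game, and [1] leaves undecided whether the evader can always escape.

We show that the answer depends on the precision of the sensor. With exact measurements, the pursuer can hold the evader at a positive distance from the boundary of the cone forever, from an open set of states that we call *secure*. With an adversarial error of any constant size $\varepsilon>0$, the evader escapes from every state. From a secure state, the optimal surveillance time is $\Theta(\varepsilon^{-2})$. We prove this for measurements of position and heading in any dimension, and for measurements of position alone in the plane, where our pursuer randomizes.

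The difficult part is the pursuer's guarantee. The pursuer cannot slow down, and it has no turning authority to spare when the evader turns at full rate. Thus it cannot simply correct its errors as they appear, and uncorrected errors of size $\varepsilon$ add up to a fixed distance in time $1/\varepsilon$. To reach $1/\varepsilon^2$, the pursuer draws its future path with an auxiliary car of variable speed. We find a positive definite function of the tracking error that this car can keep exactly constant against every motion of the evader. A suitable choice among the motions compatible with the measurements then cancels the first-order effect of the errors.

Section 2 reviews related work and Section 3 defines the problem. Section 4 gives sufficient conditions for escape and for permanent surveillance. Section 5 constructs the strategies of both players, and Section 6 combines them into the main theorem. Sections 7 and 8 contain a discussion and the conclusions.

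## 2 Related work

Games between cars go back to Isaacs [2]. Merz [3] studied capture between identical cars, and Greenfeld [4] studied surveillance between them with a circular detection region. Lewin and Olsder [5] considered a conic region and an omnidirectional evader. More recently, Ruiz [6, 7] treated a Reeds–Shepp pursuer with a conic sensor. These games, like the one in [1], are posed with exact knowledge of the state. In ours, the evader also chooses the measurement errors.

The closest results on imprecise measurements concern players without turning constraints. Rote [8] showed that, with equal speeds and a bounded position error, the distance between the players grows like $t^{1/3}$. For a relative error $\varepsilon$, Klein and Suri [9] found the growth rate $\Theta(\varepsilon^2)$. Vander Hook and Isler [10] studied errors in bearing. Our evader's strategy adapts the idea of [8, 9], which is to hide a small change of direction behind a straight reported path. The pursuer in [9] moves directly toward the reported position. That strategy is unavailable to a Dubins car, which must in addition avoid overtaking the evader.

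Steering by means of a simulated auxiliary system is the method of control with a guide of Krasovskii and Subbotin [11], whose general estimates deteriorate exponentially with the horizon. Auxiliary vehicles of adjustable speed are also familiar in path following [12]. Xue and Yong [13] bound the lateral and heading errors of an uncertain Dubins vehicle following a given path. In our problem the path is adversarial and imperfectly known, it may saturate the curvature bound at all times, and the error along the path must be bounded too.

### 2.1 Contributions

- We solve the decision problem under a constant adversarial error $\varepsilon>0$. The evader escapes from every state, in expected time $O(\varepsilon^{-2}+r)$, where $r$ is the initial range.
- We prove a matching lower bound from every secure state. The strategy is deterministic when position and heading are measured, in any dimension. It is randomized when only position is measured, in the plane.
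- We extend both bounds to nonincreasing errors $\varepsilon(t)$. Up to a constant factor in the size of the error, permanent surveillance from a secure state is possible exactly when $\int_0^\infty\varepsilon^2\,dt<\infty$.
- We derive the lower bounds from a shadowing theorem that involves neither the cone nor the pursuer, and so applies to other games against a Dubins car.

## 3 Problem definition

Let $n\ge2$. A *pose* is a pair $E=(e,T)\in\mathbb R^n\times S^{n-1}$ of a position and a heading. We put $|E-E'|=\max\{|e-e'|,|T-T'|\}$. A *Dubins motion* is a Lipschitz curve of poses with

$$\dot e=T,\qquad \dot T=a,\qquad |a|\le1. \tag{1}$$

For $n=2$ we write $T=(\cos\theta,\sin\theta)$, and (1) is the model of [1]. The evader $E=(e,T)$ and the pursuer $P=(p,H)$ both perform Dubins motions. The state is $x=(P,E)$ and the range is $r=|e-p|$. For a fixed $\phi_d\in(0,\pi/2)$, the detection region and the escape time are

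$$\mathcal K(P)=\{y:(y-p)\cdot H\ge|y-p|\cos\phi_d\},\qquad t_f=\inf\{t\ge0:e(t)\notin\mathcal K(P(t))\}.$$

An *error profile* is a nonincreasing function $\varepsilon:[0,\infty)\to(0,1]$. We consider two sensors.

- The *pose sensor* reports a pose $\hat E(t)$ with $|\hat E(t)-E(t)|\le\varepsilon(t)$.
- The *position sensor* reports only a point $\hat e(t)$ with $|\hat e(t)-e(t)|\le\varepsilon(t)$.

The pursuer knows the initial state, the profile and its own pose. Hence it does not matter whether the reports are expressed in its own frame or in a fixed frame. For convenience, motions and reports continue after $t_f$.

A strategy of the pursuer assigns a Dubins motion to the reports. It may make random draws, each with finitely many outcomes, at a fixed sequence of times tending to infinity. The law of a draw may depend on the information received so far. The pursuer's motion on $[0,t]$ depends only on the reports and draws before $t$.

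The evader chooses both its motion and the reports. It knows the pursuer's strategy and may toss its own coins. Its choices on $[0,t]$ may depend on the pursuer's draws before $t$, but not on later ones. The time that the pursuer can guarantee is

$$V_\varepsilon(x)=\sup_{\text{pursuer}}\ \inf_{\text{evader}}\ \mathbb E\,t_f .$$

An *exact strategy* maps the evader's motions to the pursuer's motions, so that inputs agreeing on $[0,t]$ give outputs agreeing on $[0,t]$. A state is *secure with clearance* $\rho>0$ if some exact strategy keeps the closed ball of radius $\rho$ about $e(t)$ inside $\mathcal K(P(t))$, for all $t$ and all motions of the evader. It is *secure* if this holds for some $\rho>0$.

## 4 Escape and holding conditions

We first show that a distant evader escapes, whatever the pursuer measures.

**Lemma 1.** *There is $R=R(\phi_d)$ such that, from any state with range $r_0\ge R$, the evader can force escape within time $3r_0/\cos\phi_d$.*

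*Proof.* The evader makes its heading nearly opposite to the pursuer's and keeps it so. Put

$$\mu=\tfrac14\cos\phi_d,\qquad L=(1+\mu^2)^{-1/2},\qquad j_0=\Big\lceil\frac{\pi}{(1-L)\mu}\Big\rceil,\qquad \bar t=j_0\mu,\qquad R=\frac{2\bar t}{\cos\phi_d}.$$

Let $u_0$ be the initial direction of $e-p$. Up to time $\bar t$, the vector $e-p$ changes by at most $2\bar t\le r_0\cos\phi_d$, so its angle with $u_0$ is at most $\pi/2-\phi_d$. Until escape, therefore, $H\cdot u_0\ge0$ on $[0,\bar t]$. It follows that $|H+\mu u_0|\ge1/L$, and the unit vector

$$H_\mu=\frac{H+\mu u_0}{|H+\mu u_0|}$$

moves with speed at most $L<1$. Its angle with $H$ is at most $\arcsin\mu\le2\mu$.

At time $j\mu$ the evader selects a target heading. The target is $-H_\mu(j\mu)$ if $j<j_0$, and $-H(j\mu)$ otherwise. For the next $\mu$ units of time the evader turns toward it at unit rate along a great circle, and stops turning if it gets there.

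During the first $j_0$ steps, the angle $d_j$ between $T$ and $-H_\mu$ at time $j\mu$ satisfies $d_{j+1}\le(d_j-\mu)_++L\mu$. Hence $d_{j_0}\le\mu$, and the angle between $T$ and $-H$ at time $\bar t$ is at most $3\mu$. The same recursion with $1$ in place of $L$ preserves this bound at all later times $j\mu$. Between them the angle is at most $4\mu$.

Thus $|T+H|\le\cos\phi_d$ for $t\ge\bar t$. In particular $T\ne H$, so the zeros of $r$ are isolated. While the evader is in the cone and $r>0$, the direction $u=(e-p)/r$ satisfies

$$\dot r=u\cdot(T+H)-2u\cdot H\le-\cos\phi_d .$$

Escape occurs by time $\bar t+(r_0+2\bar t)/\cos\phi_d\le3r_0/\cos\phi_d$. ∎

At short range, the familiar device of retracing the evader's path gives secure states.

**Lemma 2.** *If a Dubins motion of duration $d\in(0,2\phi_d)$ leads from $P$ to $E$, then $(P,E)$ is secure with clearance $\cos(\phi_d-d)-\cos\phi_d$.*

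*Proof.* The pursuer follows that motion and then repeats the evader's motion with delay $d$. The hypothesis then holds at every time.

The cone is the intersection of the half-spaces $(y-p)\cdot N\ge0$, over the unit vectors $N$ at angle $\pi/2-\phi_d$ from $H$. After time $s$ along the connecting motion, the heading makes an angle of at most $\pi/2-\phi_d+s<\pi$ with $N$. Therefore

$$(e-p)\cdot N\ge\int_0^d\sin(\phi_d-s)\,ds=\cos(\phi_d-d)-\cos\phi_d>0. \qquad ∎$$

## 5 Motion strategies

### 5.1 The evader's strategy

The evader uses the errors to reach the range $R$ of Lemma 1.

**Proposition 3.** *There is $C=C(\phi_d)$ such that, from every state and for every profile, the evader has a strategy with*

$$\mathbb E\int_0^{t_f}\varepsilon(t)^2\,dt\le C\big(1+\varepsilon(0)^2r(0)\big) \tag{2}$$

*against every strategy of the pursuer, for either sensor.*

*Proof.* It suffices to treat the pose sensor. Put $\Lambda=R+1$ and divide time into stages $[j\Lambda,(j+1)\Lambda)$. Let $j^*$ be the first index with $r(j^*\Lambda)\ge R$. From that time on, the evader applies Lemma 1 and reports its true pose. We may assume $j^*\ge1$.

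Let $(e,T)$ be the evader's pose at the start of a stage $j<j^*$, and put $\beta_j=\varepsilon((j+1)\Lambda)/\Lambda$. The evader takes a unit vector $N\perp T$ and tosses a fair coin. It turns at unit rate for time $\beta_j$, reaching one of the headings

$$T_\pm=T\cos\beta_j\pm N\sin\beta_j,$$

and goes straight for the rest of the stage. It reports the pose of a car that continues straight from $(e,T)$. The error is at most $\Lambda\beta_j$, so the reports are allowed.

Let $B_j$ be the value of $(e-p)\cdot T$ at time $j\Lambda$. The evader ends the stage at a point $e_\pm$ with

$$(e_\pm-e)\cdot T_\pm=\Lambda-\beta_j+\sin\beta_j .$$

The pursuer ends it at a point $p'$ that is independent of the coin and satisfies $(e-p')\cdot T\ge B_j-\Lambda$. Conditionally on the past,

$$\begin{aligned}
\mathbb E\,B_{j+1}&\ge\Lambda-\beta_j+\sin\beta_j+(B_j-\Lambda)\cos\beta_j\\
&=B_j+(\Lambda-B_j)(1-\cos\beta_j)-(\beta_j-\sin\beta_j)\ \ge\ B_j+\tfrac14\beta_j^2,
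\end{aligned}$$

because $\Lambda-B_j\ge1$ and $\beta_j\le1$.

We have $B_0\ge-R$, and $B_j\le R+2\Lambda$ for $j\le j^*$. Summing gives $\mathbb E\sum_{j<j^*}\beta_j^2\le16\Lambda$. Since $\varepsilon$ is nonincreasing,

$$\mathbb E\int_0^{j^*\Lambda}\varepsilon^2\,dt\le\Lambda+\Lambda^3\,\mathbb E\sum_{j<j^*}\beta_j^2\le\Lambda+16\Lambda^4 .$$

By Lemma 1, the remaining time is at most $3(R+2\Lambda)/\cos\phi_d$. ∎

### 5.2 A conserved quantity

A *guide* is a Lipschitz curve $Q=(q,U,\ell)$ in $\mathbb R^n\times S^{n-1}\times\mathbb R$ with

$$\dot q=vU,\qquad \dot U=b,\qquad \dot\ell=v-1,\qquad v>0,\quad |b|\le v. \tag{3}$$

Its speed is variable, and $\ell$ records its excess of length over elapsed time. When reparametrized by arc length, $(q,U)$ is a Dubins motion.

For a guide state with $|\ell|<\pi$ and a pose $E=(e,T)$ with $T\ne-U$, define

$$z=e-q,\qquad m=\tfrac12|T+U|,\qquad M=\frac{T+U}{2m},\qquad Y=z\cdot M,\qquad Z=2\sin\tfrac\ell2-Y,$$

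$$W(Q,E)=\tfrac12|z|^2+\tfrac12Z^2+|T-U|^2+4\big(1-m\cos\tfrac\ell2\big). \tag{4}$$

Let $\mathcal N$ be the set of such pairs with $W\le1$. All four terms in (4) are nonnegative, and the last is at least $8\sin^2(\ell/4)\ge4\ell^2/\pi^2$. Hence

$$|z|,\ |T-U|,\ |\ell|\ \le\ 2\sqrt W . \tag{5}$$

On $\mathcal N$ we also have $|z|\le\sqrt2$, $m\ge\sqrt3/2$ and $\cos(\ell/2)\ge3/4$, so $\mathcal N$ is compact modulo translations. Conversely, the identity $|T-U|^2=4(1-m^2)$ gives

$$W\le3\,|E-(q,U)|^2\qquad\text{when }\ell=0. \tag{6}$$

Next put

$$\gamma=2m+\cos\tfrac\ell2,\qquad z_\perp=z-YM,\qquad g=\frac{z_\perp-(z_\perp\cdot U)U}{2\gamma m},\qquad a^*=a-2(a\cdot M)M .$$

On $\mathcal N$ we have $\gamma>2$ and $|g|<1/2$. A *response* to a Dubins motion $E$ with control $a$ is a solution of the differential equations in (3) with

$$v=\frac{1+2g\cdot a^*+|g|^2}{1-|g|^2},\qquad b=a^*+(1+v)g. \tag{7}$$

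**Proposition 4.** *A response with $(Q,E)\in\mathcal N$ at its initial time exists as long as $E$ does. It is a guide, and $W(Q(t),E(t))$ is constant.*

*Proof.* We have $|a^*|=|a|$ and $a^*\cdot U=a\cdot(U-2mM)=-a\cdot T=0$. Also $g\perp U$, so $b$ is tangent to the sphere at $U$. Equation (7) gives $v>0$ and

$$v-1=g\cdot(b+a^*),\qquad b-a^*=(1+v)g. \tag{8}$$

Thus $|b|^2-|a|^2=v^2-1$, and $|b|\le v$ follows from $|a|\le1$.

Write $\Delta=(T-U)/2$, so that $\Delta\perp M$, $T=mM+\Delta$ and $U=mM-\Delta$. Then $\dot z=(1-v)mM+(1+v)\Delta$, and

$$\frac{d}{dt}\tfrac12|z|^2=-m(v-1)Y+(1+v)\,z_\perp\cdot\Delta. \tag{9}$$

Differentiating $2mM=T+U$ gives $2\dot mM+2m\dot M=a+b$. We take its scalar products with $z_\perp$ and with $M$. Using (8), $b+a^*\perp U$ and $z_\perp\cdot U=-z_\perp\cdot\Delta$, we obtain

$$z_\perp\cdot\dot M=\frac{z_\perp\cdot(b+a^*)}{2m}=\gamma(v-1),\qquad
\dot m=\frac{M\cdot(b-a^*)}2=\frac{(1+v)\,z_\perp\cdot\Delta}{4\gamma}.$$

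The first identity gives $\dot Y=(\gamma-m)(v-1)$. Hence $\dot Z=-m(v-1)$ and

$$\frac{d}{dt}\tfrac12Z^2=-m(v-1)Z. \tag{10}$$

By the second identity, the derivative of the last two terms of (4) is

$$-4\gamma\dot m+2m(v-1)\sin\tfrac\ell2=-(1+v)\,z_\perp\cdot\Delta+m(v-1)(Y+Z). \tag{11}$$

The sum of (9), (10) and (11) is zero. The pair therefore stays in $\mathcal N$, which also gives existence at all times. ∎

Since (7) is affine in $a$, a response solves an equation of the form

$$\dot Q=F(Q,E)+G(Q,E)\,\dot T. \tag{12}$$

The functions $W,F,G$ are smooth near $\mathcal N$ and invariant under translations. Using a cutoff, we extend them from a neighborhood of $\mathcal N$ to bounded functions on the ambient Euclidean space with bounded derivatives of all orders. In particular,

$$|W(Q,E)-W(Q',E)-W(Q,E')+W(Q',E')|\le C\,|Q-Q'|\,|E-E'|. \tag{13}$$

### 5.3 Shadowing a Dubins motion

We now convert the reports into a Dubins motion that stays near the evader. Fix a pose $E_0=(e_0,T_0)$, a number $\eta\ge0$, a profile $\varepsilon$ and a horizon $t^*\in(0,\infty]$. Put

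$$\Sigma=\eta^2+\varepsilon(0)^2+\int_0^{t^*}\varepsilon(t)^2\,dt .$$

A *shadowing rule* produces from the reports a Dubins motion $\tilde E=(\tilde e,\tilde T)$ with $\tilde E(0)=E_0$, under the same information constraints as a strategy of the pursuer.

**Theorem 5.** *For every $n\ge2$ and $\rho>0$ there is $\kappa>0$ with the following property. Suppose $\Sigma\le\kappa$, and consider the event*

$$|\tilde e(t)-e(t)|\le\rho\quad\text{for all }t\in[0,t^*). \tag{14}$$

*(a) For the pose sensor, a deterministic rule ensures (14) against every evader with $|E(0)-E_0|\le\eta$.*

*(b) For the position sensor and $n=2$, a randomized rule ensures (14) with probability at least $1-\Sigma/\kappa$ against every such evader.*

The proof occupies the rest of this section. We use the notation

$$h=\min\{\rho/10,\,1/2\},\quad w_*=h^2/16,\quad t_k=kh,\quad I_k=[t_k,t_{k+1}],\quad \varepsilon_k=\varepsilon(t_k),\quad K=\lceil t^*/h\rceil .$$

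Constants $C$ depend only on $n$ and $h$. Monotonicity of $\varepsilon$ gives

$$\sum_{k<K}\varepsilon_k^2\le\Sigma/h. \tag{15}$$

We take $\kappa$ so small that $3\eta^2\le w_*$ and $2\varepsilon(0)\le h/2$. We also take it so small that moving the pose in a pair with $W\le w_*$ by $C\varepsilon(0)$, for the constants $C$ below, leaves the pair in $\mathcal N$.

Call a Dubins motion *consistent* on an interval if it could have produced the reports there. A guide state that has $W\le w_*$ with a consistent motion satisfies, by (5),

$$|\ell|\le h,\qquad |q-e|\le h/2+2\varepsilon(0)\le h. \tag{16}$$

The next lemma reduces the theorem to the construction of a guide.

**Lemma 6.** *Suppose a guide starts at $(E_0,0)$, always satisfies $|\ell|\le h$, and is determined on $[0,t-2h]$ by time $t$. Then it defines a shadowing rule for which (14) holds whenever $|q-e|\le h$ on $[0,t^*)$.*

*Proof.* For $t\le4h$ put $\tilde E(t)=(e_0+tT_0,T_0)$. For $t\ge4h$ define $\tau$ by $\tau+\ell(\tau)=t-4h$, and put

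$$\tilde E(t)=\big(q(\tau)+4hT_0,\ U(\tau)\big).$$

Since $\tau+\ell(\tau)$ is the guide's arc length, $\tilde E$ is a Dubins motion. We have $t-5h\le\tau\le t-3h$, so the required part of the guide is known before time $t$. The position error is at most $h+8h$ for $t\le4h$, and at most $4h+h+5h\le\rho$ afterwards. ∎

Both constructions below follow responses with $W\le w_*$ to consistent motions. If no such response is available, the guide continues straight at unit speed forever. Thus $|\ell|\le h$ always holds.

### 5.4 Measurements of position and heading

*Proof of Theorem 5(a).* Suppose the guide has been constructed up to $t_k$. At time $t_{k+1}$, call a Dubins motion $E'$ on $I_k$ a *candidate* if it is consistent and $W(Q(t_k),E'(t_k))\le w_*$. Let $Q[E']$ be the state at $t_{k+1}$ of the response to $E'$ that starts from $Q(t_k)$.

Any two candidates satisfy

$$|Q[E']-Q[E'']|\le C\varepsilon_k. \tag{17}$$

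Indeed, $|E'-E''|\le2\varepsilon_k$ on $I_k$. By (12), the difference of the two responses at time $t$ is

$$\int_{t_k}^t(F'-F'')\,ds+\int_{t_k}^t(G'-G'')\dot T''\,ds+\int_{t_k}^tG'(\dot T'-\dot T'')\,ds,$$

where the primes indicate the trajectory along which $F$ and $G$ are evaluated. The coefficient $G'$ is Lipschitz in time, so integration by parts bounds the last integral by $C\varepsilon_k$. Gronwall's inequality gives (17).

Write $\hat E$ for the report at $t_{k+1}$. The rule selects a candidate $E^\circ$ for which $W(Q[E^\circ],\hat E)$ is within $\varepsilon_k^2$ of the infimum over all candidates. The guide on $I_k$ is the response to $E^\circ$.

Let $X_k=W(Q(t_k),E(t_k))$, where $E$ is the true motion. If $X_k\le w_*$, then $E$ is a candidate, and Proposition 4 gives $W(Q[E],E(t_{k+1}))=X_k$. By (13) and (17),

$$\begin{aligned}
X_{k+1}-X_k&=W(Q[E^\circ],E(t_{k+1}))-W(Q[E],E(t_{k+1}))\\
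&\le W(Q[E^\circ],\hat E)-W(Q[E],\hat E)+C\varepsilon_k^2\ \le\ (C+1)\varepsilon_k^2 .
\end{aligned}$$

By (6), $X_0\le3\eta^2$. If $\kappa$ is small, induction and (15) give $X_k\le C\Sigma\le w_*$ for all $k<K$. Candidates therefore exist throughout the horizon, and (16) and Lemma 6 finish the proof. ∎

### 5.5 Measurements of position only

Let $n=2$. Two motions consistent with the same position reports can have headings that differ by order $\sqrt\varepsilon$, so (17) is no longer available. We instead pass from one response to another at times when the two headings nearly agree.

**Lemma 7.** *Let $E,E'$ be planar Dubins motions with $|e-e'|\le\delta$ on $[s,t]$, where $t-s\le1$.*

*(i) If $t-s=h$, then $|T-T'|\le4\delta/h$ at some time in $[s,t]$.*

*(ii) If $Q,Q'$ are responses to $E,E'$ in $\mathcal N$, and $Q(s)=Q'(s)$, then*

$$|Q(t)-Q'(t)|\le C\big(\delta+|T(s)-T'(s)|+|T(t)-T'(t)|\big).$$

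*Proof.* (i) Write $T-T'=2\sin\frac{\theta-\theta'}2\,N$, where $N$ is the unit vector at angle $(\theta+\theta'+\pi)/2$. It rotates at rate at most one, so $N\cdot N(s)\ge\cos1>1/2$. If the sine vanishes somewhere, there is nothing to prove. Otherwise it has constant sign, and

$$2\delta\ge\Big|\int_s^t(T-T')\cdot N(s)\Big|\ge\frac h2\min_{[s,t]}|T-T'| .$$

(ii) Choose the angles so that $|\theta(s)-\theta'(s)|\le\pi$. Then $|\theta-\theta'|\le\pi+2$ throughout, and hence $|\theta-\theta'|\le C|T-T'|$. In the plane, (12) takes the form

$$\dot Q=F(Q,e,\theta)+G_1(Q,e,\theta)\,\dot\theta .$$

We remove $\dot\theta$ by the change of variables of Doss [14] and Sussmann [15]. Let $\Phi(y,e,\vartheta)$ solve

$$\partial_\vartheta\Phi=G_1(\Phi,e,\vartheta),\qquad \Phi(y,e,\theta(s))=y .$$

For $|\vartheta-\theta(s)|\le\pi+1$, the map $y\mapsto\Phi$ is a diffeomorphism. The derivatives of $\Phi$ and of its inverse, in all variables, are bounded. Writing $Q=\Phi(y,e,\theta)$, we get

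$$\dot y=f(y,e,\theta):=(\partial_y\Phi)^{-1}\big(F-\partial_e\Phi\,T\big),$$

where $f$ is bounded and has bounded derivatives. The same equation holds for $y'$, defined by $Q'=\Phi(y',e',\theta')$.

Let $T^\perp=(-\sin\theta,\cos\theta)$. Since $(\dot e-\dot e')\cdot T^\perp=\sin(\theta-\theta')$, Taylor's formula gives

$$\dot y-\dot y'=\partial_\theta f(y,e,\theta)\,\big(T^\perp\cdot(\dot e-\dot e')\big)+O\big(|y-y'|+\delta+|\dot e-\dot e'|^2\big).$$

The coefficient of $\dot e-\dot e'$ is Lipschitz in time. By parts, the first term has integral $O(\delta)$ over every subinterval. Also by parts,

$$\int|\dot e-\dot e'|^2=\big[(e-e')\cdot(\dot e-\dot e')\big]-\int(e-e')\cdot(\ddot e-\ddot e')=O(\delta).$$

Gronwall's inequality yields $|y(t)-y'(t)|\le C(\delta+|y(s)-y'(s)|)$. Returning to the variables $Q,Q'$ at both endpoints proves (ii). ∎

*Proof of Theorem 5(b).* Put $\delta_0=\eta+\varepsilon_0$, and $\delta_k=\varepsilon_{k-1}$ for $k\ge1$. Then $\varepsilon_k\le\delta_k$.

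Stage $k$ takes place at time $t_{k+1}$. It has a set of *active* motions, all consistent on $[0,t_{k+1}]$. Each active $E'$ carries a provisional guide $Q_k[E']$ on that interval. On $I_k$ this guide is a response to $E'$, with a constant value $w_k(E')\le w_*$ of $W$. We maintain, for all active $E',E''$ and all $t\in I_k$,

$$|Q_k[E'](t)-Q_k[E''](t)|\le C\big(\delta_k+|T'(t)-T''(t)|\big). \tag{18}$$

At stage $0$, the active motions are the consistent ones with $|E'(0)-E_0|\le\eta$. Their guides are the responses starting from $(E_0,0)$. We have $w_0\le3\eta^2$ by (6), and (18) holds by Lemma 7(ii).

*The draw.* On $I_k$, the active motions and their guides are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem there are finitely many active motions $E^i$, with guides $Q^i=Q_k[E^i]$, such that each active $E'$ can be assigned an index $i=i(E')$ with

$$|E'-E^i|\le\varepsilon_k^2,\qquad |Q_k[E']-Q^i|\le\varepsilon_k^2\qquad\text{on }I_k. \tag{19}$$

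By Lemma 7(i), choose times $s_{ij}=s_{ji}\in I_k$ at which $|E^i-E^j|\le C\varepsilon_k$. Define a matrix by

$$A_{ij}=W\big(Q^j(s_{ij}),E^i(s_{ij})\big)-W\big(Q^i(s_{ij}),E^i(s_{ij})\big).$$

This is the cost of having followed motion $j$ when the truth is motion $i$. By (13) and (18), $A_{ij}+A_{ji}\le C\delta_k^2$. Hence $\xi^{\mathsf T}A\xi\le C\delta_k^2$ for every probability vector $\xi$. The minimax theorem [16] gives

$$\min_\zeta\max_\xi\xi^{\mathsf T}A\zeta=\max_\xi\min_\zeta\xi^{\mathsf T}A\zeta\le C\delta_k^2 ,$$

where both variables range over probability vectors. So there is a probability vector $\zeta$ with

$$\sum_jA_{ij}\zeta_j\le C\delta_k^2\qquad\text{for every }i. \tag{20}$$

The rule draws an index $J$ with law $\zeta$.

*The next stage.* Let $E'$ be consistent on $[0,t_{k+2}]$, and suppose its restriction was active at stage $k$, with index $i$. Put

$$s'=s_{iJ},\qquad w_{k+1}(E')=W\big(Q^J(s'),E'(s')\big).$$

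We declare $E'$ active if $w_{k+1}(E')\le w_*$. Its guide $Q_{k+1}[E']$ equals $Q^J$ up to time $s'$ and responds to $E'$ afterwards. By (19),

$$|E'(s')-E^J(s')|\le C\varepsilon_k. \tag{21}$$

All later guides agree with $Q^J$ on $[0,t_k]$. They therefore define one final guide, which is known on $[0,t-2h]$ by time $t$. It satisfies (16) on $[0,t_k]$ whenever stage $k$ has an active motion.

*Verification of (18).* Let $E',E''$ be active at stage $k+1$, with switching times $s'\le s''$. Let $\bar E$ be the Dubins motion that follows $E^J$ until $s''$ and then uses the turning rate of $E''$. By (21), $|\bar E-E''|\le C\varepsilon_k$ on $[s'',t_{k+2}]$. Together with consistency, this gives $|\bar e-e'|\le C\varepsilon_k$ on $[s',t_{k+2}]$.

Let $\bar Q$ be the response to $\bar E$ that starts from $Q^J(s')$. It agrees with $Q_{k+1}[E']$ at $s'$ and with $Q_{k+1}[E'']$ at $s''$. For $t\in I_{k+1}$, apply Lemma 7(ii) to $E',\bar E$ on $[s',t]$, and to $\bar E,E''$ on $[s'',t]$. By (21), both initial heading differences are $O(\varepsilon_k)$. Adding the two estimates proves (18) at stage $k+1$. We did not use (18) at stage $k$, so its constant does not grow with $k$.

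*The probability of failure.* Let $X_k$ be the value of $w_k$ on the true motion, and freeze this sequence when it first exceeds $w_*$. The true motion and the reports up to $t_{k+1}$ do not depend on the draw at stage $k$. Neither does the index $i$ of the true motion. If $X_k\le w_*$, then (19) gives

$$X_{k+1}=X_k+A_{iJ}+O(\varepsilon_k^2).$$

By (20), $\mathbb E X_{k+1}\le\mathbb E X_k+C\delta_k^2$. By (15), $\mathbb E X_k\le C\Sigma$ for all finite $k\le K$.

Since $X_k\ge0$, Markov's inequality shows that the true motion ceases to be active by stage $K$ with probability at most $C\Sigma/w_*$. For $K=\infty$ this follows by taking a limit. If the true motion stays active, (16) and Lemma 6 give (14). It remains to take $\kappa\le w_*/C$. ∎

## 6 Solution of the decision problem

**Theorem 8.** *Let $n\ge2$ and $0<\phi_d<\pi/2$.*

*(a) The secure states form a nonempty open set, which contains all the states of Lemma 2.*

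*(b) If $\int_0^\infty\varepsilon^2\,dt=\infty$, the evader can escape with probability one from every state, against every pursuer and for either sensor. For constant $\varepsilon\in(0,1]$,*

$$V_\varepsilon(x)\le C(\phi_d)\,\big(\varepsilon^{-2}+r(0)\big).$$

*(c) For every secure state $x$ there is $\kappa>0$ with the following property. Suppose $t^*\in(0,\infty]$ and*

$$\Sigma=\varepsilon(0)^2+\int_0^{t^*}\varepsilon^2\,dt\le\kappa .$$

*With the pose sensor, a deterministic strategy guarantees $t_f\ge t^*$. With the position sensor and $n=2$, a randomized strategy guarantees $\mathbb P(t_f\ge t^*)\ge1-\Sigma/\kappa$.*

*(d) In both settings of (c), for every secure state $x$ and constant $\varepsilon$,*

$$V_\varepsilon(x)=\Theta(\varepsilon^{-2})\qquad\text{as }\varepsilon\to0 .$$

*Proof.* Part (b) follows from (2).

For (c), let $x=(P_0,E_0)$ be secure with clearance $\rho$. The pursuer constructs the shadow of Theorem 5, with $\eta=0$, and applies its exact strategy to the shadow. This is legitimate because $\tilde E$ is a Dubins motion starting at $E_0$. The cone always contains the ball of radius $\rho$ about $\tilde e(t)$. On the event (14), it therefore contains $e(t)$ for all $t<t^*$.

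For (a), Lemma 2 gives nonemptiness. Let $(P_0,E_0)$ be secure with clearance $\rho$. Apply Theorem 5(a) with accuracy $\rho/2$, with $t^*=\infty$ and with $\eta^2=\kappa/2$. Use exact reports and the profile $\lambda\exp(-t)$, with $\lambda$ small enough that $\Sigma\le\kappa$. The argument for (c) shows that $(P_0,E)$ is secure with clearance $\rho/2$ whenever $|E-E_0|\le\eta$. Every state close enough to $(P_0,E_0)$ is carried to such a state by a rigid motion.

For (d), assume $\varepsilon^2\le\kappa/4$ and take $t^*=\kappa/(4\varepsilon^2)$ in (c). Then $\Sigma\le\kappa/2$, so $V_\varepsilon(x)\ge\kappa/(8\varepsilon^2)$. The upper bound is (b). ∎

Taking $t^*=\infty$ in (c), and using (b) for the converse, gives the following criterion.

**Corollary 9.** *Fix a secure state, a profile $\varepsilon$, and either setting of Theorem 8(c). The pursuer can guarantee permanent surveillance with positive probability under the profile $\lambda\varepsilon$, for some $\lambda\in(0,1]$, if and only if $\int_0^\infty\varepsilon^2\,dt<\infty$. With the pose sensor, the guarantee is then deterministic.*

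## 7 Discussion of the motion strategies

The two alternatives left open in [1] both occur, under different assumptions on the sensor. With exact measurements, the pursuer's winning region has interior points, and by Lemma 1 its range is bounded. With a constant error, that region is empty. The secure states nevertheless remain distinguished: escape from them takes time of order $\varepsilon^{-2}$, whereas escape from a fixed state with $r\ge R$ takes a time bounded independently of $\varepsilon$.

Although (7) contains the control $a$, the pursuer never needs the evader's current control. It applies (7) only to hypothetical motions over intervals that have already elapsed.

The argument also applies to other games. Suppose a player with any dynamics knows its own state, and has an exact strategy that keeps a ball of fixed radius about a Dubins opponent inside a set determined by that state. The proof of Theorem 8(c) shows that, in the same two sensor settings, the player can maintain this condition on the opponent's position for time $\Omega(\varepsilon^{-2})$. Examples are circular detection regions [4] and collision avoidance in the game of two cars [3]. If the set lies within a fixed distance of a player whose speed is at most one, this order is optimal, because the growth of the range in Proposition 3 uses only $|\dot p|\le1$.

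## 8 Conclusions and future work

Any constant adversarial measurement error allows a Dubins car to escape the conic sensor of an identical car from every initial state. From secure states, the pursuer can delay the escape for a time of order $\varepsilon^{-2}$, and no longer. We proved this in all dimensions with pose measurements, and in the plane, in expectation, with position measurements.

Several questions remain. We did not determine the constant in front of $\varepsilon^{-2}$, and our lower bound does not cover states that can be won only with zero clearance. The selection rules range over sets of curves, and we make no claim about their computational cost. For position measurements, we do not know whether randomization can be avoided, or whether the same order holds for $n\ge3$. For a camera that measures only bearing, the order of the optimal time is open.
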